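# GREEDY ESTIMATE SEQUENCES WITHOUT A LIPSCHITZ GRADIENT: THE WORST-CASE RATE OF THE GONZAGA–KARAS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga and Karas tune Nesterov's method by giving each new gradient the largest weight that the estimate sequence allows. Their algorithms remain defined when the gradient is not Lipschitz. For convex functions with bounded level sets and a $\nu$-Hölder gradient, $0<\nu<1$, we prove that their worst-case error after $N$ iterations has exact order $N^{-2\nu}$, whereas the optimal order is $N^{-(1+3\nu)/2}$. The lower bound holds in dimension $O(N)$, with or without the adaptive convexity parameter, for exact steepest descent steps and for an Armijo implementation. A non-greedy choice of weights, which uses $N$, attains the optimal order on the same examples.

## 1. Introduction.

Consider the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in\mathbb R^n,$$

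where $f$ is convex and differentiable and, for some $M>0$ and $\nu\in(0,1]$,

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu\qquad\text{for all }x,y. \tag{1.1}$$

A starting point $x^0$ is given, and we assume that

$$\operatorname{diam}\{x \mid f(x)\le f(x^0)\}\le D. \tag{1.2}$$

We write $x^*$ for a minimizer, $f^*=f(x^*)$ and $q=1+1/\nu$.

The complexity of this problem is classical. In high dimension, the best error that $N$ first order oracle calls can guarantee has order $N^{-(1+3\nu)/2}$ [4, 8, 9]. Nesterov's universal method [11] reaches this order without knowing $M$ or $\nu$. It allows the basic inequality of the estimate sequence to fail by an amount tied to a target accuracy. See [5] for recent parameter-free methods.

Gonzaga and Karas [3] removed the smoothness constant from Nesterov's method [10] in a different way. They locate the extrapolated point by a line search, and then increase the weight of the new gradient until the basic inequality becomes an equality. We call this weight *greedy*. Their preferred algorithm also uses decreasing estimates of a strong convexity parameter. They prove the optimal rate for $\nu=1$ and point out that the algorithms can be run when no Lipschitz constant exists, but give no rate for that case.

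A closely related method with exact searches was proposed by Nesterov, Gasnikov, Guminov and Dvurechensky [12, Algorithm 1], who treat Hölder gradients by a separate, modified method. Among non-accelerated schemes without an accuracy parameter, the adaptive methods of [13] have the rate $O(N^{-\nu})$. Examples in which subspace minimization loses acceleration on smooth strongly convex problems appear in [6]. We know of no lower bound for greedy weights under (1.1) beyond the one valid for all methods.

We determine how far the complexity theorem of [3] extends. For $0<\nu<1$ and fixed $M$, $D$ and algorithm parameters, the worst-case error is

$$\Theta(N^{-2\nu}).$$

Thus the algorithms are optimal only at $\nu=1$. For $\nu<1/3$ their guarantee is worse than the order $N^{-(1+\nu)/2}$ of the non-accelerated universal method [11]. For $\nu<1/4$ it is worse than that of the subgradient method.

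The upper bound is a short adaptation of the analysis in [3]. Our main result is the lower bound, Theorem 4.4, which covers the two implementations specified in Section 2.1. The hard function depends on $N$. It is finite everywhere, so we make no claim about logarithmic barriers.

**Structure of the construction.** The greedy rule spends each decrease of $f$ immediately, on a single move of the center $v^k$ of the estimate function. We build a function that drops briefly along each steepest descent ray and is then flat, or nearly so, as far as the new center. The iterate catches up with $v^k$ every time, and no momentum accumulates.

Convexity prevents a long sequence of such steps from pointing in a common direction. We therefore insert sideways steps at all dyadic scales, arranged in a binary tree. Most gradients stay comparable to the error, so (1.1) permits very large curvature along the path.

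**Structure of the paper.** Section 2 states the algorithms and proves the upper bound. Section 3 gives a planar example for the simplest variant. Section 4 proves the main lower bound. Section 5 shows that the greedy weights cause the loss. The Appendix proves a smoothing lemma.

## 2. The algorithms and an upper bound.

### 2.1. The algorithm.

The following scheme is Algorithm 4.1 of [3] when no positive convexity parameter is known. For $\mu_0=0$ it is their Algorithm 2.1 with their own choice of parameters.

**Algorithm 2.1.**

> Data: $x^0=v^0$, $\gamma_0>\mu_0\ge0$, $\beta\in(1,10]$, $\phi_0(x)=f(x^0)+\frac{\gamma_0}2\|x-v^0\|^2$.
>
> FOR $k=0,1,\dots$
>
> 1. Choose $\theta_k\in[0,1]$. Set $y^k=x^k+\theta_k(v^k-x^k)$ and $g^k=\nabla f(y^k)$. Stop if $g^k=0$.
> 2. Choose $\lambda_k>0$. Set $x^{k+1}=y^k-\lambda_kg^k$ and $\Delta_k=f(y^k)-f(x^{k+1})$.
> 3. If $\gamma_k<\beta\mu_k$, divide $\mu_k$ by $10$.
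> 4. If $\mu_k>\|g^k\|^2/(2\Delta_k)$, set $\mu_k=\|g^k\|^2/(20\Delta_k)$.
> 5. Choose $\alpha_k\in(0,1]$ so that $f(x^{k+1})$ is the minimum value of
> $$\phi_{k+1}(x)=(1-\alpha_k)\phi_k(x)+\alpha_k\Big(f(y^k)+(g^k)^T(x-y^k)+\frac{\mu_k}2\|x-y^k\|^2\Big).$$
> 6. Set $\mu_{k+1}=\mu_k$, $\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu_k$ and
> $$v^{k+1}=\big((1-\alpha_k)\gamma_kv^k+\alpha_k(\mu_ky^k-g^k)\big)/\gamma_{k+1}.$$

For any choice of weights, $\phi_k(x)=\phi_k^*+\frac{\gamma_k}2\|x-v^k\|^2$, where [3, Lemma 2.4]

$$\begin{aligned}\phi_{k+1}^*={}&(1-\alpha_k)\phi_k^*+\alpha_kf(y^k)-\frac{\alpha_k^2\|g^k\|^2}{2\gamma_{k+1}}\\&+\frac{\alpha_k(1-\alpha_k)\gamma_k}{\gamma_{k+1}}\Big(\frac{\mu_k}2\|v^k-y^k\|^2+(g^k)^T(v^k-y^k)\Big).\end{aligned}\tag{2.1}$$

The search for $\theta_k$ in [3] guarantees

$$f(y^k)\le f(x^k),\qquad (g^k)^T(v^k-y^k)\ge0. \tag{2.2}$$

The value $\phi_{k+1}^*$ is concave in $\alpha_k$. It exceeds $f(x^{k+1})$ at $0$, and by step 4 it is at most $f(x^{k+1})$, possibly $-\infty$, at $1$. So step 5 determines $\alpha_k$ uniquely.

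**Choice of the line searches.** We consider two implementations.

- **(E)** The step $\lambda_k$ minimizes $f$ along the ray, and $\theta_k$ is any value satisfying (2.2).
- **(A)** For a fixed $\sigma\in(0,1/3]$, the Armijo inequality $f(y^k-\lambda g^k)\le f(y^k)-\sigma\lambda\|g^k\|^2$ holds at $\lambda_k$ and fails at $2\lambda_k$. Such a step is found by doubling or halving any trial step. As in [3, Section 3, Case 1], $\theta_k=1$ whenever $f(v^k)\le f(x^k)$. Otherwise $\theta_k$ is any value satisfying (2.2).

By (1.1), $f(y^k-\lambda g^k)\le f(y^k)-\lambda\|g^k\|^2+M(\lambda\|g^k\|)^{1+\nu}/(1+\nu)$. Minimizing this bound in case (E), and evaluating it at $2\lambda_k$ in case (A), gives

$$\Delta_k\ge\kappa M^{-1/\nu}\|g^k\|^q, \tag{2.3}$$

with $\kappa=1/q$ and $\kappa=\sigma(1-\sigma)^{1/\nu}/2$, respectively.

**Scaling.** Replacing $f$ by $\Lambda f(\cdot/r)$, $x^0$ by $rx^0$ and $(\gamma_0,\mu_0)$ by $\Lambda r^{-2}(\gamma_0,\mu_0)$ multiplies all admissible iterates by $r$.

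### 2.2. Analysis of the algorithm.

Define $Q=D^2/2+(f(x^0)-f^*)/\gamma_0$. Since $f(x^0)-f^*\le MD^{1+\nu}$, this quantity is bounded in terms of $M$, $D$ and $\gamma_0$.

**Lemma 2.2.** *Under (2.2) and (2.3), for any choice of weights, $\phi_k^*-f^*\le\phi_k(x^*)-f^*\le\gamma_kQ$.*

*Proof.* The case $k=0$ is immediate. The bracket in step 5, evaluated at $x^*$, is at most $f^*+\mu_kD^2/2\le f^*+\mu_kQ$. The claim follows by induction from step 6. □

**Theorem 2.3.** *Assume (1.1), (1.2), (2.2) and (2.3), and let $b=1-1/\beta$. If Algorithm 2.1 performs $N$ iterations, then*

$$f(x^N)-f^*\le MD^{1-\nu}\Big(\frac{2Q}{\kappa b^2N^2}\Big)^{\nu}.$$

*Proof.* Let $E=f(x^N)-f^*$. For $k<N$, monotonicity and convexity give $\|g^k\|\ge E/D$. Since $\phi_k^*=f(x^k)$, (2.1) and (2.2) give $\alpha_k^2\|g^k\|^2\ge2\gamma_{k+1}\Delta_k$. After step 3 we have $\mu_k\le\gamma_k/\beta$, so $\gamma_k-\gamma_{k+1}\ge b\alpha_k\gamma_k$. Hence

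$$\frac1{\sqrt{\gamma_{k+1}}}-\frac1{\sqrt{\gamma_k}}\ge\frac{\gamma_k-\gamma_{k+1}}{2\gamma_k\sqrt{\gamma_{k+1}}}\ge\frac{b\sqrt{2\Delta_k}}{2\|g^k\|}.$$

Summing and using (2.3), we get $1/\gamma_N\ge\frac12\kappa b^2N^2M^{-1/\nu}(E/D)^{1/\nu-1}$. Combining this with $E\le\gamma_NQ$ proves the bound. □

When $\mu_0=0$ we shall write $A_k=1/\gamma_k$ and $a_k=A_{k+1}-A_k$. Then $\alpha_k=a_k/A_{k+1}$, $v^{k+1}=v^k-a_kg^k$, and (2.1) becomes

$$A_{k+1}\phi_{k+1}^*=A_k\phi_k^*+a_kf(y^k)+a_k(g^k)^T(v^k-y^k)-\tfrac12a_k^2\|g^k\|^2. \tag{2.4}$$

## 3. An example in the plane.

For $\mu_0=0$ and two exact searches, one narrow valley is enough. Let $0<\zeta\le1/100$ and $f(x)=\vartheta(x_1)+\psi(x_2)$, where:

- $\psi'(s)$ is $s/\zeta$ truncated to $[-4,4]$;
- $\vartheta'$ interpolates linearly the values $-4,-1,-1,1$ at the points $-1,0,1,3$, and is constant on each side of $[-1,3]$.

**Proposition 3.1.** *Let $x^0=(-1,\zeta-1)$, $\mu_0=0$ and $\gamma_0\ge1$, and let both line searches be exact minimizations. Then $f(x^k)-f^*\ge1$ for $1\le k\le1/(1000\sqrt\zeta)$.*

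*Proof.* We have $g^0=(-4,-4)$, $x^1=(0,\zeta)$ and $\Delta_0=6.5-12.5\zeta\in[6,7]$. Equation (2.4) reads $16a_0^2=\Delta_0(A_0+a_0)$, so $3/8\le a_0\le1$. Hence $A_1\le2$ and $v^1-x^1=(r,r)$ with $r\ge1/2$.

We show by induction that, in the stated range,

$$\|x^k-x^1\|_\infty\le\tfrac1{20},\qquad\|v^k-v^1\|_\infty\le\tfrac1{20},\qquad x_1^k\ge0,$$

and that $x_2^k\in[-3\zeta/2,0]$ for $k\ge2$. Under these conditions, $v^k-x^k$ has components at least $2/5$ and is parallel to $(\rho,1)$ for some $\rho\in[2/3,3/2]$. For $k=1$ we have $\rho=1$.

On $[0,1]\times[-4\zeta,4\zeta]$ the function equals $-x_1+x_2^2/(2\zeta)$ plus a constant. The two searches therefore give

$$y_2^k=\rho\zeta,\qquad g^k=(-1,\rho),\qquad x_2^{k+1}=-\zeta/\rho.$$

During the iteration the first coordinate increases by at most $8\zeta$, and $f$ decreases by at most $10\zeta$.

Since $(g^k)^T(v^k-y^k)=0$, (2.4) yields $a_k^2\le20\zeta A_{k+1}$. Thus $\sqrt{A_{k+1}}-\sqrt{A_k}\le5\sqrt\zeta$. In the stated range this gives $A_{k+1}-A_1\le1/60$, and so $\|v^{k+1}-v^1\|_\infty\le1/40$. Also $0\le x_1^{k+1}\le8\zeta k\le1/20$, which closes the induction.

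Finally, $f(x^k)-f^*\ge\vartheta(1/20)-\vartheta(2)>1$. □

The gradients and the initial level sets of these functions are bounded uniformly in $\zeta$. So this variant has no uniform rate on differentiable Lipschitz convex functions, even in the plane.

Moreover, $\zeta^\nu f$ satisfies (1.1) with $M=13$. Taking $\zeta=(1000N)^{-2}$ and using scaling, we obtain an error of at least $(1000N)^{-2\nu}$ whenever $\gamma_0\ge\zeta^\nu$.

This argument needs the last term of (2.1) to vanish, although $v^k-y^k$ is long. It does not cover $\mu_k>0$ or an inexact choice of $\theta_k$, which are the options favored in [3].

## 4. Adaptive convexity parameter and inexact searches.

We now construct a run in which $v^k=y^k$ at every iteration. We prescribe the points, values and gradients first, and then interpolate them. This approach to lower bounds follows [2, 14]. The interpolation tool is a Hölder version of their constructions; see [1] for general extension theorems.

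**Lemma 4.1.** *Let $\ell_i$ be finitely many affine functions with gradients $g_i$. There is a differentiable convex function $F\ge\max_i\ell_i$ that satisfies (1.1) with $M=2$ and has the following property. If*

$$\ell_k(x)-\ell_i(x)\ge2q\max\{\|g_i\|,\|g_k\|\}^q\qquad\text{for all }i\ne k, \tag{4.1}$$

*then $F(x)=\ell_k(x)$ and $\nabla F(x)=g_k$.*

The proof is in the Appendix.

### 4.1. A tree of directions.

Number the $T=2^{J+1}-1$ nodes of a complete binary tree of height $J$ in postorder: left subtree, right subtree, root. Let $h(k)$ be the height of node $k$ and $\pi(k)$ its parent. (The numbers $2^{h(k)}$ form the restart sequence of [7].) We use three facts.

- The subtree of $k$ is an interval of integers ending at $k$.
- Node $k+1$ is either $\pi(k)$ or a leaf.
- For $m<T$, the set $\{1,\dots,m\}$ is the disjoint union of the subtrees whose roots $l$ satisfy $l\le m<\pi(l)$. At most two of these roots have any given height, because their parents lie on the path from $m+1$ to the root.

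Define

$$w_k=6+\min\{h(k),J-h(k)\},\qquad\tau_k=2^{h(k)-J}/w_k^2.$$

Since $\sum_{j=0}^J(6+\min\{j,J-j\})^{-2}\le2/5$, the sum of $\tau_l$ over the subtree of $k$ is at most $2^{h(k)-J}$. In particular $\sum_l\tau_l\le1$.

**Lemma 4.2.** *Let $e_0,\dots,e_T$ be orthonormal. There are vectors $p_1,\dots,p_T$ in their span, with $p_k^Te_0=1$ and $p_k^Tp_{k-1}=0$ for $k\ge2$, such that*

$$4w_k^6\le\|p_k\|^2\le5w_k^6, \tag{4.2}$$

$$\sum_{i\le l<k}\tau_l\,p_k^Tp_l\le0\qquad(1\le i<k), \tag{4.3}$$

$$\sum_{k\le l<i}\tau_l\,p_k^Tp_l\ge\sum_{k\le l<i}\tau_l\qquad(k<i\le T+1). \tag{4.4}$$

*Proof.* We take

$$p_k=e_0+2w_k^3e_k-\sum_{l<k}c_{kl}e_l.$$

For $l<k$ this gives

$$p_k^Tp_l=1+r_{kl}-2w_l^3c_{kl},\qquad r_{kl}=\sum_{m<l}c_{km}c_{lm}.$$

For $l\le k-2$, set $c_{kl}=1/w_l$ if $k-2<\pi(l)$, and $c_{kl}=0$ otherwise. Then set $c_{k,k-1}=(1+r_{k,k-1})/(2w_{k-1}^3)$, which makes $p_k^Tp_{k-1}=0$.

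The third fact gives $\sum_{l\le k-2}c_{kl}^2\le4/5$. By induction on $k$ and the Cauchy–Schwarz inequality,

$$0\le c_{kl}\le1/w_l,\qquad\sum_{l<k}c_{kl}^2\le\tfrac45+\tfrac1{36}<1,\qquad0\le r_{kl}\le1.$$

This proves (4.2).

In (4.3) the term $l=k-1$ vanishes. Split $\{i,\dots,k-2\}$ according to the subtrees that partition $\{1,\dots,k-2\}$. Each nonempty part contains the root $l$ of its subtree. Its contribution is therefore at most

$$2\cdot2^{h(l)-J}-2w_l^2\tau_l=0.$$

For (4.4), the case $k=T$ is clear. If $k<T$, then $c_{lk}$ can be nonzero only for $k<l\le\pi(k)+1$. These nodes lie in the subtree of $\pi(k)$, except possibly one, whose height is at most $h(k)+2$. Their total weight is at most $2^{h(k)+2-J}=4w_k^2\tau_k$. Hence the left side of (4.4) is at least

$$4w_k^6\tau_k+\sum_{k<l<i}\tau_l-2w_k^2\cdot4w_k^2\tau_k\ \ge\ \sum_{k\le l<i}\tau_l.\qquad\square$$

We record three consequences of (4.2):

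$$\tau_k\|p_k\|^2\le6480,\qquad\tau_k^2\|p_k\|^2\ge4\cdot4^{h(k)-J},\qquad\tau_{k+1}^2\|p_{k+1}\|^2\le7\tau_k^2\|p_k\|^2. \tag{4.5}$$

The first uses $2^{-m}(6+m)^4\le6^4$ for integers $m\ge0$. The third uses the second fact about the tree and $5(7/6)^2<7$.

### 4.2. The prescribed run.

Fix $\nu\in(0,1)$ and $\gamma_0,\mu_0,\beta,\sigma$. In case (E) put $\sigma=1/3$. Define

$$\delta=2^{-16}\sigma^2,\qquad c_1=\inf_{j\ge0}\frac{4^j}{8q\,3^q(7+j)^{3q}}>0.$$

Let $N$ be large, and choose $J$ with $2^J\le N<2^{J+1}$.

We shall prescribe weights $\alpha_k\in(0,1)$, vectors $g^k$, values $f_k$ and points $z^k$, starting from $z^0=0$. The numbers $\mu_k$ and $\gamma_k$ follow steps 3 and 6 of the algorithm, and $\mu_k$ will denote the value after step 3. Throughout, we impose

$$a_k=\frac{\alpha_k}{\gamma_{k+1}},\qquad z^{k+1}=z^k-a_kg^k,\qquad\Delta_k=f_k-f_{k+1}=\frac{\alpha_k^2\|g^k\|^2}{2\gamma_{k+1}}. \tag{4.6}$$

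**First phase: reducing $\gamma_k$.** If $\mu_0=0$, choose $\alpha_k=9/10$. If $\mu_0>0$, choose $\alpha_k$ so that $\gamma_{k+1}=\sqrt\beta\,\mu_k$. This is possible because $\gamma_k\ge\beta\mu_k$, and it triggers step 3 in the next iteration. In both cases $\alpha_0$ and $\gamma_1$ are independent of $N$, and for $k\ge1$ we have $\gamma_{k+1}=\gamma_k/10$ and $\alpha_k\ge9/10$.

The phase ends at the first index $P$ with $\gamma_P\le(c_1\delta^2/N^2)^\nu$. Put $\varepsilon=\gamma_P$. For large $N$ we have $2\le P=O(\log N)$ and

$$\tfrac1{10}(c_1\delta^2/N^2)^\nu<\varepsilon\le(c_1\delta^2/N^2)^\nu. \tag{4.7}$$

Set $f_k=4^{P-k}\delta\varepsilon$ for $1\le k\le P$. With $C=2\gamma_1/\min\{\alpha_0,9/10\}^2$, choose $f_0>0$ independent of $N$ and so small that

$$f_0\le\min\{1/2,\ \delta\gamma_1/2\},\qquad8q\,C^{q/2}f_0^{q/2-1}\le1.$$

This is possible because $q>2$. Since $f_1=(2/5)^{P-1}\delta\gamma_1\to0$, we have $f_0\ge4f_1$ for large $N$. Thus $\Delta_k\ge3f_k/4$ for all $k<P$.

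Take $g^0,\dots,g^{P-1}$ orthogonal to each other and to $e_0,\dots,e_T$, with the norms determined by (4.6).

**Second phase: following the tree.** Renumber the nodes as $P,\dots,K$, where $K=P+T-1\ge N$. For these indices set

$$g^k=-\varepsilon p_k,\qquad a_k=\frac{\delta\tau_k}\varepsilon,\qquad\alpha_k=\frac{a_k\gamma_k}{1+a_k(\gamma_k-\mu_k)}.$$

Step 6 gives $\gamma_{k+1}=\alpha_k/a_k$, as (4.6) requires. We also have $\alpha_k\le\delta$ and $1/\gamma_{k+1}\le1/\gamma_k+a_k$. Therefore $\varepsilon/2\le\gamma_{k+1}\le\gamma_k\le\varepsilon$.

Now (4.6) defines $\Delta_k=\frac12\gamma_{k+1}\delta^2\tau_k^2\|p_k\|^2$. By (4.5), within this phase

$$\frac{\varepsilon\delta^24^{h(k)}}{N^2}\le\Delta_k\le\frac{\varepsilon\delta\tau_k}{20},\qquad\Delta_{k+1}\le7\Delta_k. \tag{4.8}$$

In particular $f_{K+1}\ge\delta\varepsilon/2$. Finally, put $x^*=z^{K+1}+2\delta e_0$.

**Size of the path.** The squared length of step $k$ is $2\Delta_k/\gamma_{k+1}$. The steps of the first phase are orthogonal, and their squared lengths sum to at most $\delta+6\delta\sum_{m\ge0}(2/5)^m=11\delta$.

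In the second phase, (4.3) gives $p_k^T(z^k-z^P)\le0$. Hence $\|z^k-z^P\|^2\le\delta^2\sum_l\tau_l^2\|p_l\|^2\le\delta$. The two phases use orthogonal subspaces, so

$$\|z^k\|^2\le12\delta\qquad(0\le k\le K+1). \tag{4.9}$$

### 4.3. The function.

**Lemma 4.3.** *There is a convex function $f$ satisfying (1.1) with $M=5$, and (1.2) with $x^0=0$ and $D=4$, such that:*

*(i) $f(z^k)=f_k$ and $\nabla f(z^k)=g^k$ for $k\le K$, and $f^*=f(x^*)=0$.*

*(ii) For $k<K$ and all $\lambda\ge0$ we have $f(z^k-\lambda g^k)\ge f_{k+1}$, with equality when*

$$\tfrac32\Delta_k\le\lambda\|g^k\|^2\le\Delta_k/\sigma.$$

*There is also a strictly convex function that satisfies (i) and has the same bounds $M$ and $D$.*

*Proof.* Let $\ell_k(x)=f_k+(g^k)^T(x-z^k)$ for $0\le k\le K$, and let $\ell_*=0$. Apply Lemma 4.1 to this family to obtain $F\ge0$.

Let $\chi(x)=H(\max\{\|x\|-1,0\})$, where $H(t)=t^2/2$ for $t\le1$ and $H(t)=t-1/2$ for $t>1$. The gradient of $\chi$ is $1$-Lipschitz and has norm at most $1$, so $\chi$ satisfies (1.1) with constant $2$.

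Set $f=F+\chi$. It satisfies (1.1) with constant $4$ and equals $F$ on the unit ball. Since $f_0\le1/2$, the set $\{f\le f_0\}$ lies in the ball of radius $2$.

*Size of the gradients.* We claim that

$$8q\|g^k\|^q\le\min\{\Delta_{k-1},\Delta_k\}, \tag{4.10}$$

where $\Delta_{-1}=\infty$. For $k<P$, the bound by $\Delta_k$ follows from $\|g^k\|^2\le C\Delta_k$ and the choice of $f_0$. For $k\ge P$ and any $j\ge\max\{h(k)-1,0\}$, (4.2) gives $\|g^k\|\le3\varepsilon(7+j)^3$. By (4.7),

$$8q\|g^k\|^q\le\varepsilon^q4^j/c_1\le\varepsilon\delta^24^j/N^2.$$

Apply (4.8) with $j=h(k)$ and, if $k>P$, with $j=h(k-1)$. The remaining cases follow from $\Delta_{k-1}\ge\Delta_k$ for $k\le P$. This proves (4.10), and consequently

$$\tfrac12|f_i-f_k|\ge4q\max\{\|g^i\|,\|g^k\|\}^q\qquad(i\ne k). \tag{4.11}$$

*Position of the affine pieces.* We claim that

$$\ell_k(z^i)\le f_k\qquad(i\le k), \tag{4.12}$$

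$$\ell_k(z^i)\le f_k-\tfrac32(f_k-f_{i+1})\quad(k<i\le K),\qquad\ell_k(x^*)\le-\tfrac12f_k. \tag{4.13}$$

Inequality (4.12) follows from (4.3) and the orthogonality of the first phase.

If $k<P$, the drop of $\ell_k$ from $z^k$ to any later $z^i$, or to $x^*$, equals $a_k\|g^k\|^2=2\Delta_k/\alpha_k\ge3f_k/2$. This gives (4.13).

If $k\ge P$, then (4.4) and (4.8) give

$$f_k-\ell_k(z^i)\ge\varepsilon\delta\sum_{k\le l<i}\tau_l\ge20(f_k-f_i),\qquad f_k-f_{i+1}\le8(f_k-f_i).$$

Also $f_k-\ell_k(x^*)\ge2\delta\varepsilon\ge2f_k$. So (4.13) holds in this case too.

*Proof of (i).* By (4.12) and (4.13), at $z^i$ every $\ell_k$ with $k\ne i$ lies below $f_i$ by at least $|f_i-f_k|/2$. The piece $\ell_*$ lies below $f_i$ by $f_i\ge\Delta_i$. At $x^*$, each $\ell_k$ lies below $\ell_*$ by at least $f_k/2\ge\Delta_k/2$.

By (4.10) and (4.11), condition (4.1) holds strictly at all these points. They lie in the unit ball by (4.9), and (i) follows.

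*Proof of (ii).* Consecutive gradients are orthogonal, so $\ell_{k+1}=f_{k+1}$ on the whole ray. This gives the inequality. For equality we check that $\ell_{k+1}$ dominates the other pieces in the sense of (4.1).

For $\ell_*$ this was done above. The piece $\ell_k$ lies below $f_{k+1}$ by at least $\Delta_k/2$ once $\lambda\|g^k\|^2\ge3\Delta_k/2$. For $l\notin\{k,k+1\}$, (4.12) and (4.13) give

$$\ell_l\le f_{k+1}-\tfrac12|f_l-f_{k+1}|$$

at both $z^k$ and $z^{k+1}$, and hence on the segment joining them.

If $k\ge P$, the points in question lie on this segment, because $a_k\|g^k\|^2=2\Delta_k/\alpha_k\ge\Delta_k/\sigma$. If $k<P$, these pieces $\ell_l$ are constant on the whole ray. The points are then within $\|z^{k+1}-z^k\|/(2\sigma)\le\sqrt{11\delta}/(2\sigma)$ of $z^k$, so they lie in the unit ball. In both cases Lemma 4.1 gives equality.

*The strictly convex version.* Let $\omega(x)=\sqrt{1+\|x\|^2}$ and $0<\eta\le1/2$. Subtract from each $\ell_k$ the tangent affine function of $\eta\omega$ at $z^k$, and from $\ell_*$ the one at $x^*$. Let $F_\eta$ be given by Lemma 4.1 for the new family, and consider $F_\eta+\chi+\eta\omega$.

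This function is strictly convex, is at least $\chi$, and satisfies (1.1) with constant $4+2\eta$. For small $\eta$, the finitely many strict inequalities used for (i) persist, so (i) holds for it. □

**Theorem 4.4.** *Fix $\nu\in(0,1)$, $M,D>0$, $\gamma_0>\mu_0\ge0$, $\beta\in(1,10]$, and one of the implementations (E) and (A). For every sufficiently large $N$ there are a dimension $n\le3N$, a convex function $f$ on $\mathbb R^n$ and a point $x^0$, satisfying (1.1) and (1.2), such that every run of that implementation has*

$$f(x^N)-f^*\ge c\,\frac{MD^{1+\nu}}{N^{2\nu}}.$$

*The constant $c>0$ depends only on $\nu$ and, in case (A), on $\sigma$. Moreover, the first decrease $\Delta_0$ is bounded below by a positive constant independent of $N$.*

*Proof.* By scaling, it suffices to treat $M=5$ and $D=4$, with arbitrary fixed $\gamma_0$ and $\mu_0$. The construction has dimension $P+T+1\le P+2N$, which is at most $3N$ for large $N$. Take $x^0=0$. Use the strictly convex function of Lemma 4.3 in case (E), and the first function in case (A).

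We prove by induction on $k\le K$ that $v^k=z^k$, that $f(x^k)=f_k$, and that the parameters have their prescribed values. In case (E) we also prove that $x^k=z^k$. All of this holds for $k=0$. Suppose that it holds for some $k<K$.

*Steps 1 and 2 in case (E).* Since $x^k=v^k$, every $\theta_k$ gives $y^k=z^k$. The point $z^{k+1}$ lies on the steepest descent ray, and its gradient is orthogonal to that ray. By strict convexity, $x^{k+1}=z^{k+1}$.

*Steps 1 and 2 in case (A).* Since $f(v^k)=f(x^k)$, the rule gives $\theta_k=1$ and $y^k=z^k$. Let $\bar\lambda=\Delta_k/(\sigma\|g^k\|^2)$. By Lemma 4.3(ii) and convexity, the positive steps satisfying the Armijo inequality are exactly those in $(0,\bar\lambda]$. Hence $\lambda_k\in(\bar\lambda/2,\bar\lambda]$. As $\sigma\le1/3$, the same lemma gives $f(x^{k+1})=f_{k+1}$.

*The remaining steps.* Step 3 acts as in the construction. Step 4 does nothing, because the prescribed values satisfy

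$$\frac{\|g^k\|^2}{2\Delta_k}=\frac{\gamma_{k+1}}{\alpha_k^2}>\mu_k.$$

Since $v^k=y^k$ and $\phi_k^*=f(y^k)$, formula (2.1) reduces step 5 to

$$\frac{\alpha^2\|g^k\|^2}{2\big((1-\alpha)\gamma_k+\alpha\mu_k\big)}=\Delta_k.$$

The left side is strictly increasing in $\alpha$, so by (4.6) the solution is the prescribed $\alpha_k$. Step 6 gives $v^{k+1}=z^k-a_kg^k=z^{k+1}$, which completes the induction.

Since $N\le K$, (4.7) gives

$$f(x^N)-f^*=f_N\ge\frac{\delta\varepsilon}2\ge\frac{\delta(c_1\delta^2)^\nu}{20}\,N^{-2\nu}.$$

Finally, $\Delta_0\ge3f_0/4$, and $f_0$ does not depend on $N$. □

**Remark.** The same lower bound holds for the Euclidean version of [12, Algorithm 1, option (b)]. That method uses exact searches, starts from $A_0=0$, and determines $a_k$ from $a_k^2\|g^k\|^2=2A_{k+1}\Delta_k$. This is the last relation of (4.6) with $\mu_k=0$. It suffices to begin the construction with $\alpha_0=\gamma_1=1$.

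## 5. More on the choice of $\alpha_k$.

One might attribute the loss to the line searches, or to the requirement $\phi_k^*\ge f(x^k)$, which the universal method [11] relaxes. We show that both can be kept, provided that the decrease obtained in the first iteration is spent gradually.

The rule below moves $v^k$ by a constant distance, a standard device in subgradient methods. The resulting exponent is the known optimal one. Its purpose here is to isolate the effect of step 5.

**Proposition 5.1.** *Assume (1.1), (1.2), (2.2) and (2.3), and let $\mu_0=0$. Given $N$, replace the weight in step 5 by*

$$\alpha_k=\frac{a_k}{A_k+a_k},\qquad a_k=\frac{s}{\|g^k\|},\qquad s=\sqrt{\frac{\Delta_0}{\gamma_0N}}.$$

*Unless the method stops at a minimizer, $\phi_k^*\ge f(x^k)$ for all $k\le N$, and*

$$f(x^N)-f^*\le\frac{8M}{\kappa^\nu}\Big(\frac{\gamma_0Q^2}{\Delta_0}\Big)^{(1+\nu)/2}N^{-(1+3\nu)/2}.$$

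*Proof.* Let $S_k=A_k(\phi_k^*-f(x^k))$, so that $S_0=0$. By (2.2) and (2.4),

$$S_{k+1}\ge S_k+A_{k+1}\Delta_k-s^2/2.$$

Since $Ns^2=A_0\Delta_0$, we get $S_k\ge\frac12\sum_{i<k}A_{i+1}\Delta_i\ge0$ for $1\le k\le N$.

Lemma 2.2 gives $A_N(f(x^N)-f^*)+S_N\le Q$. Put $b_k=a_kA_{k+1}^{-1/q}$. By (2.3),

$$\sum_{k<N}b_k^{-q}=s^{-q}\sum_{k<N}A_{k+1}\|g^k\|^q\le\frac{2QM^{1/\nu}}{\kappa s^q}.$$

On the other hand, $\sum_{k<N}b_k\le\int_0^{A_N}t^{-1/q}\,dt\le2A_N^{1-1/q}$. Jensen's inequality then gives

$$\sum_{k<N}b_k^{-q}\ge\frac{N^{q+1}}{2^qA_N^{1/\nu}}.$$

Comparing the two bounds,

$$\frac1{A_N}\le2^{1+2\nu}M\Big(\frac Q\kappa\Big)^\nu s^{-(1+\nu)}N^{-(1+2\nu)}.$$

The result follows from $f(x^N)-f^*\le Q/A_N$ and the value of $s$. □

For the functions of Theorem 4.4, both $Q$ and $1/\Delta_0$ are bounded independently of $N$. With the same line searches and the same $\gamma_0$, the greedy weights therefore leave an error $\Omega(N^{-2\nu})$ on these functions, while the weights of Proposition 5.1 give $O(N^{-(1+3\nu)/2})$. Maximizing $\alpha_k$ at every iteration thus costs a factor of order at least $N^{(1-\nu)/2}$.

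## Appendix: smoothing a maximum of affine functions.

*Proof of Lemma 4.1.* For $u$ in the unit simplex, write $g_u=\sum_iu_ig_i$. Define

$$F(x)=\max_u\Big\{\sum_iu_i\big(\ell_i(x)+\|g_i\|^q\big)-\|g_u\|^q\Big\}.$$

This function is convex, and taking $u$ to be a vertex shows that $F\ge\ell_i$. If $u$ is optimal at $x$, then $g_u\in\partial F(x)$.

Put $G(g)=q\|g\|^{q-2}g$. By concavity, $u$ is optimal at $x$ if and only if

$$\sum_i(u_i'-u_i)\big(\ell_i(x)+\|g_i\|^q\big)\le G(g_u)^T(g_{u'}-g_u)\qquad\text{for all }u'\text{ in the simplex}. \tag{A.1}$$

Let $u$ and $u'$ be optimal at $x$ and $x'$, and write $g=g_u$ and $g'=g_{u'}$. Adding the two instances of (A.1) gives

$$(g-g')^T(x-x')\ge\big(G(g)-G(g')\big)^T(g-g')\ge\frac q2\big(\|g\|^{q-2}+\|g'\|^{q-2}\big)\|g-g'\|^2.$$

The second inequality holds because the difference of its two sides is

$$\frac q2\big(\|g\|^{q-2}-\|g'\|^{q-2}\big)\big(\|g\|^2-\|g'\|^2\big)\ge0.$$

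Since $\max\{\|g\|,\|g'\|\}\ge\|g-g'\|/2$, we obtain $(g-g')^T(x-x')\ge2^{1-q}\|g-g'\|^q$. Hence $\|g-g'\|\le2\|x-x'\|^\nu$. So $F$ has a continuous selection of subgradients. It is therefore differentiable and satisfies (1.1) with $M=2$.

By (A.1), vertex $k$ is optimal at $x$ when, for every $i\ne k$,

$$\ell_k(x)-\ell_i(x)\ge\|g_i\|^q+(q-1)\|g_k\|^q-G(g_k)^Tg_i.$$

The right side is at most $2q\max\{\|g_i\|,\|g_k\|\}^q$, so (4.1) suffices. □
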